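\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\CRPS}{\mathrm{CRPS}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\dC}{d_{\mathrm{C}}}
\newcommand{\Fr}{\mathrm{F}}

\title{Robust Rolling Forecasts with Subpolynomial Dependence\\ on the Context Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed forecaster reads each observation many times, so one perturbation of the data stream can damage many forecasts. Randomized smoothing certifies these forecasts one at a time. For context length $T$ and noise level $\sigma$, it gives a Lipschitz constant of order $\sqrt T/\sigma$ from the stream, in $l_2$, to the sequence of forecasts, in the $l_2$ sum of Wasserstein distances. We prove that for bounded series this polynomial dependence on $T$ is avoidable. For every Gaussian-smoothed forecaster, lead time $h$ and tolerance $\alpha$, there is a causal forecaster whose average continuous ranked probability score over $n$ forecasts is worse by at most $\alpha+2h/n$ on every series, and whose Lipschitz constant is $N^{o(1)}\sqrt{h/\alpha}/\sigma$, where $N=(T+h)/(\alpha\sigma)$. No stochastic assumption is made. For fixed small $\alpha$, the bound is optimal up to the factor $N^{o(1)}$. The proof uses a minimax argument and does not give an efficient algorithm. We also show that exact training on noised data followed by smoothing, with a randomly drawn noise level, satisfies a similar bound in expectation for every bounded data distribution. Both results come from an operator norm estimate for random matrices adapted to a two-parameter filtration.
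\end{abstract}

\section{INTRODUCTION}

Inventory systems, capacity planners and controllers consume a stream of forecasts. Whenever an observation arrives, a model reads the last $T$ values and issues a new predictive distribution. Such a model should be accurate, which often calls for a long context. It should also be stable when the recorded data are corrupted. These aims appear to conflict, because a corrupted value stays in the context for $T$ consecutive forecasts.

\citet{yoon} formalized the robustness of a probabilistic forecast through the Wasserstein distance and showed that Gaussian randomized smoothing provides it. For bounded series, a perturbation $\delta$ of the context moves a smoothed forecast by $O(\|\delta\|_2/\sigma)$. If every observation is changed by $\varepsilon$, this bound is of order $\varepsilon\sqrt T/\sigma$. It is therefore uninformative once $\varepsilon\gg\sigma/\sqrt T$, and averaging it over time does not help. The streaming certificate of \citet{kumarstream} also deteriorates polynomially with the window size.

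Forecasting has a feature that these arguments do not use: the target of each forecast later becomes an input. A forecaster that has been misled thus receives evidence of its error. That evidence can itself be corrupted, and reacting to it creates further sensitivity. We show that it nevertheless suffices to remove all polynomial dependence on the context length.

\paragraph{Contributions.}
We consider series with values in $[0,1]$, marginal forecasts at a lead time $h$, and an adversary who perturbs the stream once, with full knowledge of the series and the model. Our main result, Theorem~\ref{thm:main}, states that any smoothed forecaster can be matched on every series, up to a small average excess loss $\alpha$, by a causal forecaster with a Lipschitz certificate for the whole stream. For fixed $h$, $\sigma$ and $\alpha$, the constant is
\[
\exp\big(O(\sqrt{\log T\log\log T})\big)=T^{o(1)}\qquad\text{in place of}\qquad\sqrt T,
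\]
whatever the length of the stream. Time-averaged guarantees then tolerate perturbations of size $T^{-o(1)}$ in every observation. This is an existence theorem with unoptimized constants. Theorem~\ref{thm:bayes} gives an average-case counterpart for an explicit procedure: the combination of randomized training and smoothing that \citet{yoon} recommend, assuming exact training and drawing the noise level at random. Finally, we show that a constant of order $\sqrt h/\sigma$ is necessary, and that Theorem~\ref{thm:main} fails if the benchmark is only assumed to be Lipschitz forecast by forecast.

\subsection{Related Work}

\paragraph{Certified forecasting.}
Randomized smoothing was developed for classification \citep{lecuyer,cohen}. \citet{yoon} carried it over to probabilistic forecasts, and \citet{liu} treated multivariate series. Both certify a single forecast origin. The closest work on streams is \citet{kumarstream}, who bound the change in average performance by the window size times a total variation modulus of the average perturbation. Their certificate applies to a given model, and also covers an adversary who attacks each window afresh. We replace the model and use the fact that all forecasts read the same stream.

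\paragraph{Dimension dependence of smoothing.}
For a single prediction in dimension $T$, additive smoothing is known to face a barrier of order $T^{-1/2}$ on certified $l_\infty$ radii \citep{blum,kumarcurse,yang}. Our results are consistent with this barrier. An adversary may still spoil a chosen forecast, but cannot spoil many forecasts with one small perturbation.

\paragraph{Finite gain in filtering and control.}
The quantity we bound is an incremental $l_2$ gain. Energy gain bounds are classical for linear adaptive filters \citep{hassibi}, and recurrent architectures can enforce a prescribed incremental gain \citep{revay}. We ask how large the gain must be in order to match the accuracy of an arbitrary smoothed forecaster.

\paragraph{Sources of the techniques.}
We couple noise levels through a Brownian motion, as in \citet{guo} and in stochastic localization \citep{eldan}. Averaging over the noise level is a known way to control posterior covariances in a Frobenius sense; see \citet{alaoui}. We need an operator norm bound, for a matrix whose rows condition on different data. Lemma~\ref{lem:davie} is a mean-square form of an estimate of \citet{davie}. Lemma~\ref{lem:sewing} is inspired by the stochastic sewing lemma of \citet{le} and uses the Rademacher--Menshov dyadic decomposition. Passing from Bayesian to individual-sequence guarantees by minimax duality is standard in online learning \citep{abernethy}.

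\section{PRELIMINARIES}

\subsection{Rolling Probabilistic Forecasts}

Fix a number of forecasts $n$ and a lead time $h$. A series is a vector $x\in[0,1]^{n+h}$. A \emph{rolling forecaster} $g=(g_1,\dots,g_n)$ assigns to each origin $t$ a probability measure $g_t(x)$ on $[0,1]$. This measure is the forecast of $x_{t+h}$, and it must be \emph{causal}, meaning that it depends only on $x_{1:t}$. The forecaster has \emph{context length} $T$ if $g_t$ depends only on the last $T$ of these values. As in the robustness definition of \citet{yoon}, we work with marginals, so a multi-horizon forecaster is treated one lead time at a time.

For measures $\mu,\nu$ on $[0,1]$ with cumulative distribution functions (cdfs) $F_\mu,F_\nu$, the Wasserstein and Cram\'er distances are
\[
W_1(\mu,\nu)=\|F_\mu-F_\nu\|_{L^1[0,1]}\ \le\ \dC(\mu,\nu)=\|F_\mu-F_\nu\|_{L^2[0,1]}.
\]
Accuracy is measured by the continuous ranked probability score $\CRPS(\mu,y)=\dC(\mu,\delta_y)^2$, where $\delta_y$ is the point mass at $y$. This score is proper and convex in $\mu$.

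We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_\Fr$ for the Frobenius norm. The letters $Z,Z'$ denote independent standard Gaussians of the appropriate dimension. We put
\[
\cK(N)=\exp\big(C\sqrt{\log N\log\log N}\big)\quad (N\ge16),\qquad \cK(N)=\cK(16)\quad(N<16),
\]
where $C$ is an absolute constant that may change between occurrences. Thus $\cK(N)=N^{o(1)}$.

\subsection{Randomized Smoothing}

A \emph{base forecaster} $f$ is a measurable rolling forecaster defined for all inputs in $\R^{n+h}$. Its smoothed version is the mixture
\[
f^\sigma_t(x)=\E\,f_t(x+\sigma Z).
\]
The total variation distance between two Gaussians with covariance $\sigma^2I$ and means $y,y'$ is at most $\|y-y'\|/(\sigma\sqrt{2\pi})$. The same quantity bounds $W_1(f_t^\sigma(x),f_t^\sigma(x'))$ when $y,y'$ are the two contexts at origin $t$.

\section{DEFINING ROBUSTNESS FOR ROLLING FORECASTS}

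The adversary replaces $x$ by $x'$, and every forecast is computed from $x'$. The choice of $x'$ may depend on the forecaster and on all of $x$, including its future. We take $x'\in[0,1]^{n+h}$, since clipping only shortens the perturbation.

\begin{definition}
The \emph{gain} of a rolling forecaster $g$, written $\Gain(g)$, is the least $L$ such that
\[
\sum_{t=1}^nW_1\big(g_t(x),g_t(x')\big)^2\le L^2\|x-x'\|^2\qquad\text{for all }x,x'\in[0,1]^{n+h}.
\]
\end{definition}

\paragraph{Connection to single-forecast robustness.}
A forecaster with gain $L$ moves each forecast by at most $L\eta$ under an additive perturbation of norm $\eta$, which is the guarantee studied by \citet{yoon}. The gain also bounds the cumulative effect of one outlier on all later forecasts, and the average effect of a dense perturbation.

\paragraph{The gain of randomized smoothing.}
Each observation lies in at most $T$ contexts, so
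\begin{equation}\label{eq:rs}
\Gain(f^\sigma)\le\frac{\sqrt T}{\sigma\sqrt{2\pi}}.
\end{equation}
For $n\ge T$, equality holds when $f_t(x)$ is the point mass at $\mathbf 1\{x_1>1/2\}$ for $t\le T$ and is constant afterwards. A better general certificate therefore requires a different forecaster.

\section{THEORY AND FRAMEWORKS}

We first state the worst-case certificate, then the guarantee for an explicit procedure, and then the estimate behind both. All proofs are in Appendix~\ref{app}.

\subsection{A Certificate for the Whole Stream}

\begin{theorem}\label{thm:main}
Let $n,h,T\ge1$ and $\sigma,\alpha\in(0,1]$. For every base forecaster $f$ with context length $T$, there is a rolling forecaster $g$ with context length at most $2T+5h/\alpha$ such that, for all $x,x'\in[0,1]^{n+h}$,
\begin{align}
\sum_{t=1}^n\CRPS\big(g_t(x),x_{t+h}\big)&\le\sum_{t=1}^n\CRPS\big(f^\sigma_t(x),x_{t+h}\big)+\alpha n+2h,\label{eq:acc}\\
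\sum_{t=1}^n\dC\big(g_t(x),g_t(x')\big)^2&\le L^2\|x-x'\|^2,\qquad
L=\cK\Big(\frac{T+h}{\alpha\sigma}\Big)\frac{\sqrt h}{\sigma\sqrt\alpha}.\label{eq:gain}
\end{align}
In particular, $\Gain(g)\le L$.
\end{theorem}

The base forecaster need not be continuous, and $T=n$ is allowed. The same $g$ works for perturbations of every size. Compared with \eqref{eq:rs}, the lead time takes the place of the context length under the square root.

\begin{corollary}\label{cor:dense}
In Theorem~\ref{thm:main}, suppose that $\frac1n\sum_{t\le n}(x'_t-x_t)^2\le\varepsilon^2$, as is the case when $\|x'-x\|_\infty\le\varepsilon$. Let $S(x)$ be the average CRPS of $f^\sigma$ on the clean series $x$. Then
\[
\Big(\frac1n\sum_{t=1}^n\CRPS\big(g_t(x'),x_{t+h}\big)\Big)^{1/2}\le\Big(S(x)+\alpha+\frac{2h}n\Big)^{1/2}+L\varepsilon .
\]
\end{corollary}

\subsection{Training and Smoothing with a Random Noise Level}

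Let $X$ have an arbitrary law $P$ on $[0,1]^{n+h}$. Randomized training adds noise to inputs and labels. Let $Y_t$ be the label $X_{t+h}+\sigma Z'$, clipped to $[0,1]$. For $s\in[1,2]$, let $\pi^s_t(y)$ be the conditional law of $Y_t$ given $X_{1:t}+\sigma Z/\sqrt s=y$, defined for every $y$ by Bayes' formula. This is the population optimum of randomized training with input noise variance $\sigma^2/s$. Algorithm~\ref{alg} samples from the forecaster
\[
g^P_t(x)=\int_1^2\E\,\pi_t^s\big(x_{1:t}+\sigma Z/\sqrt s\big)\,\frac{ds}{s\log2}.
\]

\begin{algorithm}[h]
\caption{Smoothing with a random noise level}\label{alg}
\KwIn{History $x_{1:t}$, noise level $\sigma$, noise-trained forecasters $(\pi^s_t)_{s\in[1,2]}$}
\KwOut{One sample from $g_t^P(x)$}
Draw $U$ uniformly from $[0,1]$ and set $s\gets2^U$\;
Draw $Z\sim\mathcal N(0,I_t)$\;
Return a sample from $\pi^s_t(x_{1:t}+\sigma Z/\sqrt s)$\;
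\end{algorithm}

\begin{theorem}\label{thm:bayes}
Let $\sigma\in(0,1]$. Let $X,X'$ be jointly distributed in $[0,1]^{n+h}$, with $X\sim P$ and $\|X'-X\|\le\eta$ almost surely. Then
\[
\E\sum_{t=1}^n\dC\big(g^P_t(X),g^P_t(X')\big)^2\le h\Big(18+\cK\Big(\frac{n+h}\sigma\Big)\frac{\eta^2}{\sigma^2}\Big).
\]
Moreover, $\E\,\CRPS(g_t^P(X),Y_t)\le\E\,\CRPS(f_t(X+\sigma Z),Y_t)$ for every $t$ and every base forecaster $f$.
\end{theorem}

Here $X'$ may be a worst-case perturbation of $X$. The term $18h$ is a total over all $n$ forecasts. Summing the usual smoothing certificates would give a bound of order $n\eta^2/\sigma^2$.

\subsection{The Jacobian of a Noise-Averaged Bayes Predictor}\label{sec:scalar}

Both theorems reduce to the following scalar problem. Fix integers $1\le d_0<d_1<\dots<d_M=D$, a noise level $\gamma\in(0,1]$ and a measurable function $\psi:\R\to[-1,1]$. Put $\varphi(a)=\E\,\psi(a+\gamma Z)$. For $0\le i<M$, prediction $i$ reads $x_{1:d_i}$ and estimates $\varphi(x_{d_{i+1}})$. Each target coordinate is thus available to the next prediction.

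Let $X$ have law $P$ on $[0,1]^D$, and let $B$ be an independent standard Brownian motion in $\R^D$. Define
\[
\Theta(s)=sX/\gamma+B(s),\qquad \cF_{s,i}=\sigma\big(\Theta_k(r):k\le d_i,\ r\le s\big).
\]
The $\sigma$-fields increase in both $s$ and $i$, and $\gamma\Theta(s)/s$ is a copy of $X$ with noise variance $\gamma^2/s$. Let $m^P_{s,i}(\theta)$ be the mean of $\varphi(x_{d_{i+1}})$ under the probability measure proportional to
\[
\exp\Big(\sum_{k\le d_i}\Big(\frac{\theta_kx_k}\gamma-\frac{sx_k^2}{2\gamma^2}\Big)\Big)P(dx).
\]
By Bayes' formula and the independence of the coordinates of $B$,
\begin{equation}\label{eq:post}
m^P_{s,i}(\Theta(s))=\E\big[\varphi(X_{d_{i+1}})\mid\cF_{s,i}\big]=\E\big[\psi(\gamma\Theta_{d_{i+1}}(1))\mid\cF_{s,i}\big].
\end{equation}
The noise-averaged predictor $p^P:[0,1]^D\to\R^M$ has coordinates
\begin{equation}\label{eq:pP}
p_i^P(x)=\int_1^2\E\,m^P_{s,i}\big(sx/\gamma+B(s)\big)\,\frac{ds}{s\log2}.
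\end{equation}

\begin{theorem}\label{thm:jac}
For every law $P$ on $[0,1]^D$, the Jacobian of $p^P$ satisfies
\[
\E_{X\sim P}\|\nabla p^P(X)\|^2\le\cK(D/\gamma)/\gamma^2 .
\]
\end{theorem}

Bounding each row separately would give order $M/\gamma^2$. For an interval $I\subseteq[1,2]$, put
\begin{equation}\label{eq:w}
w_i(I)=\int_I\nabla m^P_{s,i}(\Theta(s))\,ds\in\R^D .
\end{equation}
The first step controls combinations of these vectors with predictable coefficients. It uses the fact that the prediction errors are martingale differences in $i$.

\begin{lemma}\label{lem:davie}
Let $1\le a<b\le2$, and let $\omega_i$ be bounded, real and $\cF_{a,i}$-measurable. Then
\[
\E\Big\|\sum_i\omega_iw_i([a,b])\Big\|^2\le12(b-a)\sum_i\E\,\omega_i^2 .
\]
\end{lemma}

The top singular vectors of the matrix with rows $w_i([a,b])$ depend on later observations and on levels $s>a$, so Lemma~\ref{lem:davie} does not apply to them. The next lemma removes both restrictions at a subpolynomial cost. It is the main technical step, and we state it for general random vectors.

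\begin{lemma}\label{lem:sewing}
Let $N\ge\max\{16,M\}$, and let $\cF_{s,i}$, for $s\in[1,2]$ and $0\le i<M$, be $\sigma$-fields increasing in each index. Let $w_i([a,b])\in\R^D$ be $\cF_{b,i}$-measurable and additive over adjacent intervals. Let $W(I)$ be the matrix with rows $w_i(I)$. Suppose that for every $[a,b]\subseteq[1,2]$,
\begin{enumerate}
\item[(a)] $\|W([a,b])\|\le N(b-a)$ almost surely;
\item[(b)] $\E\|\sum_i\omega_iw_i([a,b])\|^2\le(b-a)\sum_i\E\,\omega_i^2$ for all bounded, real, $\cF_{a,i}$-measurable $\omega_i$.
\end{enumerate}
Then $\E\|W([1,2])\|^2\le\cK(N)$.
\end{lemma}

\paragraph{From typical inputs to all inputs.}
Theorem~\ref{thm:jac} controls the Jacobian on average under the prior. To protect other inputs, we mix them into the prior. The following lemma shows that this changes the predictions very little.

\begin{lemma}\label{lem:prior}
Let $P,Q$ be laws on $[0,1]^D$, and let $P_s,Q_s$ be the corresponding laws of $\Theta(s)$. Suppose that $\mathrm{KL}(Q_s\|P_s)\le A$ for all $s\in[1,2]$. Then, for all such $s$,
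\[
\E_Q\sum_i\big(m^P_{s,i}(\Theta(s))-m^Q_{s,i}(\Theta(s))\big)^2\le2A,
\qquad\text{and}\qquad \E_Q\|p^P(X)-p^Q(X)\|^2\le2A .
\]
The hypothesis holds with $A=\log c$ whenever $Q\le cP$.
\end{lemma}

Minimax duality then gives one predictor that is accurate and Lipschitz everywhere. It is a limit of convex combinations of the predictors $p^P$.

\begin{lemma}\label{lem:minimax}
Let $a_i:\R^D\to[-1,1]$ be measurable and depend only on $x_{1:d_i}$. There is a map $p:[0,1]^D\to\R^M$ with Lipschitz constant at most $\cK(D/\gamma)/\gamma$ such that $p_i$ depends only on $x_{1:d_i}$ and, for every $x\in[0,1]^D$,
\[
\sum_i\big(p_i(x)-\varphi(x_{d_{i+1}})\big)^2\le\sum_i\E\big(a_i(x+\gamma Z)-\varphi(x_{d_{i+1}})\big)^2+2\log2 .
\]
\end{lemma}

Theorem~\ref{thm:main} follows by applying Lemma~\ref{lem:minimax} to the cosine moments of the forecast.

\section{LOWER BOUNDS}

For fixed small $\alpha$, the gain in Theorem~\ref{thm:main} is optimal up to the factor $\cK$.

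\begin{proposition}\label{prop:lead}
Let $T\ge h$, $\sigma\in(0,1]$ and $\alpha\le1/50$, and let $n\ge100h$ be a multiple of $2h$. There is a base forecaster $f$ with context length $T$ such that every rolling forecaster $g$ satisfying \eqref{eq:acc} for all $x$ has $\Gain(g)\ge\sqrt h/(8\sigma)$.
\end{proposition}

The theorem also needs more from $f^\sigma$ than its single-forecast certificate.

\begin{proposition}\label{prop:lip}
Let $h=1$ and $n=7k$ with $k$ sufficiently large. There is a rolling forecaster $\tilde f$ such that each $\tilde f_t$ is $2$-Lipschitz from $l_2$ to $W_1$, and the following holds. If the total CRPS of a rolling forecaster $g$ exceeds that of $\tilde f$ by at most $n/200+2$ on every series, then $\Gain(g)\ge\sqrt k/4$.
\end{proposition}

\section{CONCLUSION}

For bounded series, the accuracy of any Gaussian-smoothed forecaster can be retained, up to a small average loss, together with a worst-case certificate for the whole stream that is subpolynomial in the context length. The proof relies on the later observation of each target and on averaging over noise levels.

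We do not know whether $\cK(N)$ can be replaced by a power of $\log N$ or by a constant, or whether the dependence on $\alpha$ is optimal. It also remains open for which model classes such forecasters can be computed efficiently, and what Theorem~\ref{thm:bayes} becomes under approximate training.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2009)]{abernethy}
J.~Abernethy, A.~Agarwal, P.~L. Bartlett and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. \emph{COLT}, 2009.

\bibitem[Blum et~al.(2020)]{blum}
A.~Blum, T.~Dick, N.~Manoj and H.~Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Cohen et~al.(2019)]{cohen}
J.~Cohen, E.~Rosenfeld and J.~Z. Kolter. Certified adversarial robustness via randomized smoothing. \emph{ICML}, 2019.

\bibitem[Davie(2007)]{davie}
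A.~M. Davie. Uniqueness of solutions of stochastic differential equations. \emph{International Mathematics Research Notices}, 2007.

\bibitem[El~Alaoui and Montanari(2022)]{alaoui}
A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Transactions on Information Theory}, 68, 2022.

\bibitem[Eldan(2013)]{eldan}
R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 23, 2013.

\bibitem[Guo et~al.(2005)]{guo}
D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory}, 51, 2005.

\bibitem[Hassibi et~al.(1996)]{hassibi}
B.~Hassibi, A.~H. Sayed and T.~Kailath. $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Transactions on Signal Processing}, 44, 1996.

\bibitem[Kumar et~al.(2020)]{kumarcurse}
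A.~Kumar, A.~Levine, T.~Goldstein and S.~Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. \emph{ICML}, 2020.

\bibitem[Kumar et~al.(2023)]{kumarstream}
A.~Kumar, V.~S. Sadasivan and S.~Feizi. Provable robustness for streaming models with a sliding window. arXiv:2303.16308, 2023.

\bibitem[L\^e(2020)]{le}
K.~L\^e. A stochastic sewing lemma and applications. \emph{Electronic Journal of Probability}, 25, 2020.

\bibitem[Lecuyer et~al.(2019)]{lecuyer}
M.~Lecuyer, V.~Atlidakis, R.~Geambasu, D.~Hsu and S.~Jana. Certified robustness to adversarial examples with differential privacy. \emph{IEEE Symposium on Security and Privacy}, 2019.

\bibitem[Liu et~al.(2023)]{liu}
L.~Liu, Y.~Park, T.~N. Hoang, H.~Hasson and J.~Huan. Robust multivariate time-series forecasting: adversarial attacks and defense mechanisms. \emph{ICLR}, 2023. arXiv:2207.09572.

\bibitem[Revay et~al.(2024)]{revay}
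M.~Revay, R.~Wang and I.~R. Manchester. Recurrent equilibrium networks: flexible dynamic models with guaranteed stability and robustness. \emph{IEEE Transactions on Automatic Control}, 69, 2024.

\bibitem[Sion(1958)]{sion}
M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 1958.

\bibitem[Yang et~al.(2020)]{yang}
G.~Yang, T.~Duan, J.~E. Hu, H.~Salman, I.~Razenshteyn and J.~Li. Randomized smoothing of all shapes and sizes. \emph{ICML}, 2020.

\bibitem[Yoon et~al.(2022)]{yoon}
T.~Yoon, Y.~Park, E.~K. Ryu and Y.~Wang. Robust probabilistic time series forecasting. \emph{AISTATS}, 2022. arXiv:2202.11910.

\end{thebibliography}

\appendix

\section{PROOFS OF THEORETICAL RESULTS}\label{app}

We prove the results of Section~\ref{sec:scalar} first and then deduce the forecasting theorems.

\subsection{Proof of Lemma~\ref{lem:davie}}

Put $V=\sum_i\E\,\omega_i^2$, $L_i=\psi(\gamma\Theta_{d_{i+1}}(1))$ and $\tilde B(\tau)=B(a+\tau)-B(a)$. For $0<\tau\le b-a$, define the random function
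\[
S_\tau(z)=\sum_i\omega_i\Big(m^P_{a+\tau,i}\big(\Theta(a)+\tau X/\gamma+z\big)-L_i\Big),\qquad z\in\R^D.
\]
It is smooth and bounded, with bounded gradient. Since $a\ge1$, it is determined by $X$ and $(B(r))_{r\le a}$, and so it is independent of $\tilde B$. By \eqref{eq:w},
\begin{equation}\label{eq:intS}
\sum_i\omega_iw_i([a,b])=\int_0^{b-a}\nabla S_\tau(\tilde B(\tau))\,d\tau .
\end{equation}
Let $s=a+\tau$. The $i$th summand of $S_\tau(\tilde B(\tau))$ is $\omega_i(\E[L_i\mid\cF_{s,i}]-L_i)$, by \eqref{eq:post}. It is $\cF_{s,i+1}$-measurable and has mean zero given $\cF_{s,i}$. The summands are therefore orthogonal, and $|L_i|\le1$ gives $\E\,S_\tau(\tilde B(\tau))^2\le V$.

Expand $S_\tau(z)=\sum_\nu c_\nu(\tau)H_\nu(z/\sqrt\tau)$ in the orthonormal Hermite polynomials on $\R^D$, and set $A_k(\tau)=(\sum_{|\nu|=k}\E\,c_\nu(\tau)^2)^{1/2}$. Then $\sum_kA_k(\tau)^2\le V$. We use the standard identities $\partial_jH_\nu=\sqrt{\nu_j}\,H_{\nu-e_j}$ and
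\[
\E\,H_\mu\big(\tilde B(\tau')/\sqrt{\tau'}\big)H_\nu\big(\tilde B(\tau)/\sqrt\tau\big)=\mathbf 1\{\mu=\nu\}\,(\tau'/\tau)^{|\nu|/2},\qquad\tau'<\tau .
\]
Together with the Cauchy--Schwarz inequality, they give
\[
\E\big\langle\nabla S_{\tau'}(\tilde B(\tau')),\nabla S_\tau(\tilde B(\tau))\big\rangle\le\sum_{k\ge1}k\,(\tau')^{k/2-1}\tau^{-k/2}A_k(\tau')A_k(\tau).
\]
The mean square of \eqref{eq:intS} is twice the integral of the left side over $0<\tau'<\tau\le b-a$. The term $k=1$ contributes $(\int_0^{b-a}A_1(\tau)\tau^{-1/2}d\tau)^2\le4(b-a)V$. For $k\ge2$, use
\[
2A_k(\tau')A_k(\tau)\le(\tau'/\tau)^{1/2}A_k(\tau')^2+(\tau/\tau')^{1/2}A_k(\tau)^2
\]
and
\[
\int_{\tau'}^\infty k(\tau')^{\frac{k-1}2}\tau^{-\frac{k+1}2}\,d\tau=\int_0^\tau k(\tau')^{\frac{k-3}2}\tau^{-\frac{k-1}2}\,d\tau'=\frac{2k}{k-1}\le4 .
\]
These terms contribute at most $8\sum_k\int_0^{b-a}A_k(\tau)^2d\tau\le8(b-a)V$.\qed

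\subsection{Proof of Lemma~\ref{lem:sewing}}

Let $\ell=\lceil\log_2M\rceil+1$. Fix $\zeta\in(0,1)$ and an integer $R\ge2$, and put $\lambda=2\ell\log(1/\zeta)$. We prove a recursion between two scales and then iterate it.

\paragraph{The recursion.}
Split an interval $I\subseteq[1,2]$ into $R$ equal parts $I_j=[s_{j-1},s_j]$. Suppose that $K'\ge0$ and
\[
\E\big(\|W(I_j)\|-K'\sqrt{|I_j|}\big)_+\le\epsilon'\qquad(j=1,\dots,R).
\]
We claim that
\begin{equation}\label{eq:rec}
\E\big(\|W(I)\|-K\sqrt{|I|}\big)_+\le\epsilon,\qquad K=\lambda(\sqrt R+K'),\qquad\epsilon=2N^2\sqrt\zeta+4\lambda NR\epsilon'.
\end{equation}
Let $\mathcal A$ be the event $\{\|W(I)\|>K\sqrt{|I|}\}$, and let $q$ be its probability. On $\mathcal A$, let $u\in\R^D$ and $v\in\R^M$ be measurably chosen unit vectors with $v^\top W(I)u=\|W(I)\|$. Off $\mathcal A$, set $u=0$ and $v=0$. Then $\E\|u\|^2=\E\|v\|^2=q$, and it suffices to show that
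\begin{equation}\label{eq:goal}
\E\,v^\top W(I)u\le Kq\sqrt{|I|}+\epsilon .
\end{equation}
Define
\[
c_{j,i}=\E[v_iu\mid\cF_{s_j,i}],\qquad\rho_{j,i}=\E[uu^\top\mid\cF_{s_j,i}].
\]
Since $w_i(I_j)$ is $\cF_{s_j,i}$-measurable,
\begin{equation}\label{eq:cond}
\E\,v^\top W(I)u=\sum_{j=1}^R\sum_i\E\langle c_{j,i},w_i(I_j)\rangle .
\end{equation}
We will write $c_{j,i}$ in terms of two factors. One has small quadratic variation in $i$, and the other has small quadratic variation in $j$.

\paragraph{Step 1: ridge regression.}
For $r>0$, put
\[
\beta_{j,i}(r)=(\rho_{j,i}+r)^{-1}c_{j,i},\qquad\Lambda_{j,i}(r)=(\rho_{j,i}+r)^{-1}\rho_{j,i}.
\]
We omit $r$ when it is fixed. For a $\sigma$-field $\cF$, consider the closed subspace
\[
\big\{(\langle b,u\rangle,\sqrt r\,b):b\in L^2(\cF;\R^D)\big\}
\]
of the square-integrable random vectors in $\R^{1+D}$. For a bounded real random variable $y$, the normal equations show that the orthogonal projection of $(y,0)$ onto this subspace corresponds to
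\[
b=(\E[uu^\top\mid\cF]+r)^{-1}\E[yu\mid\cF].
\]
The subspace increases with $\cF$. Hence the coefficients $b_0,b_1,\dots$ along any increasing chain of $\sigma$-fields satisfy, by Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
\E\|b_0\|^2+\sum_{k\ge1}\E\|b_k-b_{k-1}\|^2\le\E\,y^2/r .
\end{equation}
Take $y=v_i$ and sum over $i$. With $\Delta_{j,i}=\beta_{j,i}-\beta_{j-1,i}$, this gives
\begin{equation}\label{eq:beta}
\sum_i\E\|\beta_{j,i}\|^2\le\frac qr\quad(0\le j\le R),\qquad\sum_{j=1}^R\sum_i\E\|\Delta_{j,i}\|^2\le\frac qr .
\end{equation}
We also have the pointwise bounds
\begin{equation}\label{eq:point}
\|\beta_{j,i}\|^2\le1/r,\qquad\|\Lambda_{j,i}\|_\Fr^2\le\operatorname{tr}(\rho_{j,i})/r\le1/r .
\end{equation}
The first holds because $\beta_{j,i}$ minimizes $\E[(v_i-\langle b,u\rangle)^2\mid\cF_{s_j,i}]+r\|b\|^2$, whose value at $b=0$ is at most $1$. The second follows from $z^2/(z+r)^2\le z/r$ for $z\ge0$.

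\paragraph{Step 2: an integral representation.}
Since $\frac d{dr}\,r(\rho+r)^{-1}=\rho(\rho+r)^{-2}$,
\[
c_{j,i}=\int_\zeta^{1/\zeta}\Lambda_{j,i}(r)\beta_{j,i}(r)\,dr+\Lambda_{j,i}(1/\zeta)c_{j,i}+\zeta\beta_{j,i}(\zeta).
\]
The last two vectors have norms at most $\zeta$ and $\sqrt\zeta$. By (a), $\sum_{j,i}\|w_i(I_j)\|\le MN\le N^2$. Thus \eqref{eq:cond} gives
\begin{equation}\label{eq:int}
\E\,v^\top W(I)u\le2N^2\sqrt\zeta+\int_\zeta^{1/\zeta}\Psi(r)\,dr,\qquad
\Psi(r)=\sum_{j,i}\E\langle\Lambda_{j,i}\beta_{j,i},w_i(I_j)\rangle .
\end{equation}

\paragraph{Step 3: dyadic decomposition in time.}
Fix $r$. Let $Q$ range over the dyadic subintervals of $\{0,\dots,2^{\ell-1}-1\}$ with $\min Q<M$. They form $\ell$ generations, and sums over $i\in Q$ are restricted to $i<M$. For the root, put $\Gamma_{j,Q}=\Lambda_{j,0}$. If $Q$ has parent $\hat Q$, put $\Gamma_{j,Q}=\Lambda_{j,\min Q}-\Lambda_{j,\min\hat Q}$. Then
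\[
\Lambda_{j,i}=\sum_{Q\ni i}\Gamma_{j,Q}.
\]
Within a generation below the root, the matrices $\Gamma_{j,Q}$ are increments of $i\mapsto\Lambda_{j,i}$ over non-overlapping intervals. The $k$th column of $\Lambda_{j,i}$ is the ridge coefficient for $y=u_k$. Applying \eqref{eq:pyth} to each column and each generation gives
\begin{equation}\label{eq:gamma}
\sum_Q\E\|\Gamma_{j,Q}\|_\Fr^2\le\ell q/r\qquad\text{for every }j .
\end{equation}
Using $\beta_{j,i}=\beta_{j-1,i}+\Delta_{j,i}$, write $\Psi=\Psi_1+\Psi_2$, where
\[
\Psi_1=\sum_{j,Q}\E\Big\langle\Gamma_{j,Q},\sum_{i\in Q}w_i(I_j)\beta_{j-1,i}^\top\Big\rangle_\Fr,\qquad
\Psi_2=\sum_{j,Q}\E\Big\langle\Gamma_{j,Q},\sum_{i\in Q}w_i(I_j)\Delta_{j,i}^\top\Big\rangle_\Fr .
\]

\paragraph{Step 4: the predictable part.}
Each coordinate of $\beta_{j-1,i}$ is bounded and $\cF_{s_{j-1},i}$-measurable. Apply (b) column by column, and then \eqref{eq:beta}, to get
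\[
\sum_Q\E\Big\|\sum_{i\in Q}w_i(I_j)\beta_{j-1,i}^\top\Big\|_\Fr^2\le\ell|I_j|\sum_i\E\|\beta_{j-1,i}\|^2\le\frac{\ell q|I|}{rR}.
\]
By Cauchy--Schwarz and \eqref{eq:gamma}, summed over the $R$ values of $j$,
\begin{equation}\label{eq:psi1}
\Psi_1\le\ell q\sqrt{R|I|}/r .
\end{equation}

\paragraph{Step 5: the remainder.}
Put $\xi_j=\sum_Q\|\Gamma_{j,Q}\|_\Fr\,(\sum_{i\in Q}\|\Delta_{j,i}\|^2)^{1/2}$. Because
\[
\Big\|\sum_{i\in Q}w_i(I_j)\Delta_{j,i}^\top\Big\|_\Fr\le\|W(I_j)\|\Big(\sum_{i\in Q}\|\Delta_{j,i}\|^2\Big)^{1/2},
\]
we have $\Psi_2\le\sum_j\E[\xi_j\|W(I_j)\|]$. By Cauchy--Schwarz, \eqref{eq:gamma} and \eqref{eq:beta},
\[
\sum_j\E\,\xi_j\le\Big(\frac{R\ell q}r\Big)^{1/2}\Big(\frac{\ell q}r\Big)^{1/2}=\frac{\ell q\sqrt R}r .
\]
By \eqref{eq:point}, $\xi_j\le4\ell N/r$ almost surely. The hypothesis on $W(I_j)$ therefore gives
\begin{equation}\label{eq:psi2}
\Psi_2\le K'\sqrt{|I|/R}\,\sum_j\E\,\xi_j+\frac{4\ell NR\epsilon'}r\le\frac{\ell qK'\sqrt{|I|}+4\ell NR\epsilon'}r .
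\end{equation}
Insert \eqref{eq:psi1} and \eqref{eq:psi2} into \eqref{eq:int}. Since $\int_\zeta^{1/\zeta}\ell\,dr/r=\lambda$, we obtain \eqref{eq:goal}, and hence \eqref{eq:rec}.

\paragraph{Step 6: iteration.}
Choose
\[
J=\big\lceil\sqrt{\log N/\log\log N}\,\big\rceil,\qquad R=\lceil N^{2/J}\rceil,\qquad\zeta=N^{-40J}.
\]
If $|I|=R^{-J}\le N^{-2}$, then (a) gives $\|W(I)\|\le\sqrt{|I|}$. So we may start from $K'=1$ and $\epsilon'=0$ and apply \eqref{eq:rec} $J$ times. This yields $\E(\|W([1,2])\|-K_0)_+\le\epsilon_0$, with
\[
K_0\le\lambda^J(1+J\sqrt R),\qquad\epsilon_0\le2N^2\sqrt\zeta\,J\,(4\lambda NR)^J .
\]
Here $\lambda=80\ell J\log N=O(\log^3N)$, so
\[
\log K_0=O\big(J\log\log N+J^{-1}\log N\big)=O\big(\sqrt{\log N\log\log N}\big).
\]
For $N\ge16$, we have $4\lambda\le N^6$ and $R\le N^3$. Hence $\epsilon_0\le2JN^{2-10J}\le1/N$. Finally, $\|W([1,2])\|\le N$ gives $\E\|W([1,2])\|^2\le2K_0^2+2N\epsilon_0\le\cK(N)$.\qed

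\subsection{Proof of Theorem~\ref{thm:jac}}

The nonzero part of $\nabla m^P_{s,i}$ is $1/\gamma$ times the posterior covariance of $\varphi(X_{d_{i+1}})$ with $X_{1:d_i}$. Its norm is at most $\sqrt D/\gamma$. Since $M\le D$, the matrix $W(I)$ with rows \eqref{eq:w} satisfies $\|W(I)\|\le D|I|/\gamma$. By Lemma~\ref{lem:davie}, Lemma~\ref{lem:sewing} applies to $W/\sqrt{12}$ with $N=\max\{16,D/\gamma\}$.

Differentiating \eqref{eq:pP} under the integral gives
\[
\nabla p^P(X)=\frac1{\gamma\log2}\,\E\big[W([1,2])\mid X\big].
\]
Jensen's inequality completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:prior}}

Fix $s$ and put $\psi_s(y)=\E\,\psi(y+\gamma\sqrt{1-1/s}\,Z)$. Then $|\psi_s|\le1$ and $\E\,\psi_s(a+\gamma Z/\sqrt s)=\varphi(a)$. Hence $m^P_{s,i}$ is the conditional mean of $\psi_s(\gamma\theta_{d_{i+1}}/s)$ given $\theta_{1:d_i}$ under $\theta\sim P_s$. The same holds for $Q$.

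Let $\kappa_i(\theta_{1:d_i})$ be the relative entropy of the conditional law of $\theta_{d_i+1:d_{i+1}}$ under $Q_s$ with respect to that under $P_s$. Pinsker's inequality gives $(m^P_{s,i}-m^Q_{s,i})^2\le2\kappa_i$. The chain rule gives $\sum_i\E_{Q_s}\kappa_i\le\mathrm{KL}(Q_s\|P_s)\le A$. This proves the first bound. The second follows from \eqref{eq:pP} and Jensen's inequality. If $Q\le cP$, then $Q_s\le cP_s$, so $\mathrm{KL}(Q_s\|P_s)\le\log c$.\qed

\subsection{Proof of Lemma~\ref{lem:minimax}}

Let $\mathcal C$ be the closed convex hull of all the maps $p^P$ in $C^1([0,1]^D;\R^M)$. Each $p_i^P$ is an average of Gaussian convolutions of functions bounded by $1$. Its derivatives up to order two are therefore bounded uniformly in $P$, and $\mathcal C$ is compact by the Arzel\`a--Ascoli theorem. For every $p\in\mathcal C$, the coordinate $p_i$ depends only on $x_{1:d_i}$.

Let $L_0^2$ be the bound in Theorem~\ref{thm:jac}. For $x\in[0,1]^D$, define continuous convex functions on $\mathcal C$ by
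\begin{align*}
U_x(p)&=\sum_i\big(p_i(x)-\varphi(x_{d_{i+1}})\big)^2-\sum_i\E\big(a_i(x+\gamma Z)-\varphi(x_{d_{i+1}})\big)^2-2\log2,\\
V_x(p)&=\|\nabla p(x)\|^2-2L_0^2 .
\end{align*}
Since the cube is convex, it suffices to find $p\in\mathcal C$ at which all these functions are nonpositive.

Suppose there is none. By compactness, some finite subfamily has a maximum that is positive throughout $\mathcal C$. We use the minimax theorem \citep{sion}: for a continuous convex-concave function on a product of compact convex sets, the minimum and maximum can be exchanged. It gives a convex combination of the subfamily that is positive throughout $\mathcal C$. That is, there are finitely supported laws $\mu,\nu$ and $c\in[0,1]$ with
\begin{equation}\label{eq:sep}
c\,\E_\mu U_X(p)+(1-c)\,\E_\nu V_X(p)>0\qquad\text{for all }p\in\mathcal C .
\end{equation}

Take $P=(\mu+\nu)/2$. Since $\nu\le2P$, Theorem~\ref{thm:jac} gives $\E_\nu V_X(p^P)\le0$. Next, let $X\sim\mu$, write $\varphi_i=\varphi(X_{d_{i+1}})$, and evaluate the functions $m$ at $\Theta(s)$. Since $m^\mu_{s,i}=\E_\mu[\varphi_i\mid\cF_{s,i}]$,
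\begin{align*}
\sum_i\E_\mu(m^P_{s,i}-\varphi_i)^2&=\sum_i\E_\mu(m^\mu_{s,i}-\varphi_i)^2+\sum_i\E_\mu(m^P_{s,i}-m^\mu_{s,i})^2\\
&\le\sum_i\E_\mu\big(a_i(\gamma\Theta(1))-\varphi_i\big)^2+2\log2 .
\end{align*}
The inequality uses the $\cF_{s,i}$-measurability of $a_i(\gamma\Theta(1))$, and Lemma~\ref{lem:prior} with $\mu\le2P$. Now $\gamma\Theta(1)=X+\gamma B(1)$. Averaging over $s$ and applying Jensen's inequality gives $\E_\mu U_X(p^P)\le0$. This contradicts \eqref{eq:sep}.\qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:dense}}

\paragraph{Cosine moments.}
For a law $\mu$ on $[0,1]$, put $\hat\mu(k)=\int\cos(\pi ky)\,\mu(dy)$. The functions $e_k(z)=\sqrt2\sin(\pi kz)$, $k\ge1$, form an orthonormal basis of $L^2[0,1]$, and
\[
\langle F_\mu,e_k\rangle=\frac{\sqrt2}{\pi k}\big(\hat\mu(k)-(-1)^k\big).
\]
Consequently,
\begin{equation}\label{eq:parseval}
\dC(\mu,\nu)^2=\sum_{k\ge1}c_k\big(\hat\mu(k)-\hat\nu(k)\big)^2,\qquad c_k=\frac2{\pi^2k^2},\qquad\sum_{k\ge1}c_k=\frac13 .
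\end{equation}
Let $k_0=\lceil1/\alpha\rceil$. We predict each moment $k\le k_0$ separately.

\paragraph{One moment.}
Fix $k\le k_0$ and put
\[
\gamma=\gamma_k=\min\Big\{\sigma\sqrt{\alpha/2},\ \frac1{\pi k}\Big\},\qquad\psi(y)=e^{(\pi^2k^2\gamma^2-1)/2}\cos(\pi ky).
\]
Then $|\psi|\le1$ and $\varphi(a)=e^{-1/2}\cos(\pi ka)$.

Let $b_{t,k}(x)$ be the $k$th cosine moment of $f_t^\sigma(x)$. Let $a_t(x)$ be the same moment for smoothing level $\sqrt{\sigma^2-\gamma^2}$. Then $|a_t|\le1$ and $\E\,a_t(x+\gamma Z)=b_{t,k}(x)$. Being a Gaussian convolution of a function bounded by $1$, $a_t$ satisfies $\|\nabla a_t\|^2\le1/(\sigma^2-\gamma^2)\le2/\sigma^2$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}a_t(x+\gamma Z)\le2\gamma^2/\sigma^2\le\alpha$. Therefore
\begin{equation}\label{eq:var}
\E\big(a_t(x+\gamma Z)-\cos(\pi kx_{t+h})\big)^2\le\big(b_{t,k}(x)-\cos(\pi kx_{t+h})\big)^2+\alpha .
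\end{equation}

Let $M_0=\lceil T/h+4/\alpha\rceil$. Split $\{1,\dots,n\}$ into residue classes modulo $h$. Cut each class into consecutive runs of $M_0$ origins, the last run possibly being shorter. There are at most $n/M_0+h\le\alpha n/4+h$ runs. To a run $t_0,t_0+h,\dots,t_0+(M-1)h$, attach the window of coordinates
\[
\max\{1,t_0-T+1\},\ \dots,\ t_0+Mh .
\]
Its length $D$ is at most $T+M_0h\le2T+5h/\alpha$. It contains all contexts and targets of the run, and each target is the next origin or the end of the window. So the run is an instance of Section~\ref{sec:scalar}. The window lies in $(t_0-M_0h,\,t_0+M_0h]$. Hence each coordinate belongs to at most two windows per class, and to at most $2h$ windows in total.

On each run, apply Lemma~\ref{lem:minimax} to the functions $e^{-1/2}a_t$, and multiply the result by $e^{1/2}$. This defines causal functions $p_{t,k}$ for $1\le t\le n$. The additive loss per run is $2e\log2<4$. With \eqref{eq:var}, we get
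\begin{align}
\sum_t\big(p_{t,k}(x)-\cos(\pi kx_{t+h})\big)^2&\le\sum_t\big(b_{t,k}(x)-\cos(\pi kx_{t+h})\big)^2+2\alpha n+4h,\label{eq:momacc}\\
\sum_t\big(p_{t,k}(x)-p_{t,k}(x')\big)^2&\le\frac{h\,\cK(N)}{\gamma_k^2}\,\|x-x'\|^2,\label{eq:momlip}
\end{align}
where $N=(T+h)/(\alpha\sigma)$. In \eqref{eq:momlip} we used $D/\gamma_k\le10\pi N^2$ and absorbed constants into $\cK$.

\paragraph{Assembling the forecast.}
Set $p_{t,k}=0$ for $k>k_0$, and define
\[
G_t(x)=\sum_{k\ge1}\frac{\sqrt2}{\pi k}\big(p_{t,k}(x)-(-1)^k\big)e_k\ \in L^2[0,1].
\]
The cdfs of laws on $[0,1]$ form a closed convex subset of $L^2[0,1]$. Let $g_t(x)$ be the law whose cdf is the projection of $G_t(x)$ onto this set. Then $g$ is causal and has the stated context length.

The projection is nonexpansive and fixes the cdf of $\delta_{x_{t+h}}$. By \eqref{eq:parseval} and \eqref{eq:momacc}, the total CRPS of $g$ exceeds that of $f^\sigma$ by at most
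\[
\frac{2\alpha n+4h}3+n\sum_{k>k_0}c_k\le\Big(\frac23+\frac2{\pi^2}\Big)\alpha n+\frac{4h}3\le\alpha n+2h .
\]
This is \eqref{eq:acc}. Moreover,
\[
\sum_{k\le k_0}\frac{c_k}{\gamma_k^2}\le\sum_{k\le k_0}c_k\Big(\frac2{\alpha\sigma^2}+\pi^2k^2\Big)\le\frac2{3\alpha\sigma^2}+2k_0\le\frac5{\alpha\sigma^2}.
\]
Multiplying \eqref{eq:momlip} by $c_k$ and summing over $k\le k_0$ gives \eqref{eq:gain}.

For the corollary, causality lets us assume that $x'$ and $x$ agree after time $n$, so that $\|x'-x\|\le\varepsilon\sqrt n$. Apply the triangle inequality, in the $l_2$ sum of the distances $\dC$, to the three sequences $(g_t(x'))_t$, $(g_t(x))_t$ and $(\delta_{x_{t+h}})_t$. Then use \eqref{eq:acc} and \eqref{eq:gain}.\qed

\subsection{Proof of Theorem~\ref{thm:bayes}}

Fix $z\in[0,1)$ and a nonempty residue class $d_0<\dots<d_{M-1}$ of origins modulo $h$. Put $d_M=d_{M-1}+h$, $\gamma=\sigma$ and $\psi(y)=\mathbf 1\{y\le z\}$, and restrict all series to their first $D=d_M\le n+h$ coordinates. Then $p^P_i(x)$ is the cdf of $g^P_{d_i}(x)$ at $z$.

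Let $P'$ be the law of $X'$. Let $P''$ be the law of $X+U(X'-X)$, where $U$ is independent and uniform on $[0,1]$. Put $\bar P=(P+P'+P'')/3$, and decompose
\begin{align*}
p^P(X')-p^P(X)={}&(p^P-p^{P'})(X')+(p^{P'}-p^{\bar P})(X')\\
&+\big(p^{\bar P}(X')-p^{\bar P}(X)\big)+(p^{\bar P}-p^P)(X).
\end{align*}
By joint convexity of relative entropy,
\[
\mathrm{KL}(P'_s\|P_s)\le\frac{s\,\E\|X'-X\|^2}{2\sigma^2}\le\frac{\eta^2}{\sigma^2}.
\]
Lemma~\ref{lem:prior} thus bounds the mean square of the first term by $2\eta^2/\sigma^2$. Since $P,P'\le3\bar P$, it bounds the mean squares of the second and fourth terms by $2\log3$ each. For the third term, integrate along the segment and apply Theorem~\ref{thm:jac} to $\bar P$, using $P''\le3\bar P$:
\[
\E\|p^{\bar P}(X')-p^{\bar P}(X)\|^2\le\eta^2\,\E_{P''}\|\nabla p^{\bar P}\|^2\le3\,\cK(D/\sigma)\,\eta^2/\sigma^2 .
\]
The squared norm of a sum of four vectors is at most four times the sum of their squared norms. Since $16\log3<18$,
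\[
\E\|p^P(X')-p^P(X)\|^2\le18+\cK\big((n+h)/\sigma\big)\,\eta^2/\sigma^2 .
\]
Integrating over $z$ and summing over the at most $h$ classes proves the first claim.

For the second claim, the observation $X_{1:t}+\sigma Z$ can be simulated from $X_{1:t}+\sigma Z/\sqrt s$ by adding independent noise. Since CRPS is proper, $\pi^s_t$ applied to the latter observation has expected score at most that of $f_t(X+\sigma Z)$. By convexity, averaging over $s$ and $Z$ cannot increase the score.\qed

\subsection{Proof of Proposition~\ref{prop:lead}}

Let $b_1,b_2,\dots$ be independent fair bits. Build a random series $x$ from blocks of length $2h$, truncated at length $n+h$. Block $j$ consists of the cue $\frac12+\sigma(b_j-\frac12)$, then $h-1$ zeros, then $h$ copies of $b_j$.

At an origin in the first half of a block, let $f$ output $\delta_1$ if that block's cue exceeds $1/2$, and $\delta_0$ otherwise. The CRPS of $f^\sigma$ there is $\Phi(-1/2)^2<0.1$, where $\Phi$ is the standard normal cdf. At an origin in the second half, the target is independent of the past. There we let $f$ output the law of the target regardless of its input, which no forecaster beats in expectation.

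Take expectations in \eqref{eq:acc}. The expected CRPS of $g$, averaged over the $n/2$ first-half origins, is at most
\[
0.1+2\alpha+4h/n\le0.18 .
\]
Let $x^{(j)}$ be $x$ with the cue of block $j$ reflected about $1/2$, so that $\|x^{(j)}-x\|=\sigma$. For $t$ in the first half of block $j$, put $\Delta_t=W_1(g_t(x),g_t(x^{(j)}))$. By causality, $g_t(x)$ and $g_t(x^{(j)})$ are the forecasts for the two values of $b_j$. Their $W_1$ distances to their respective targets sum to at least $1-\Delta_t$. Since $W_1\le\dC$, the mean of their two scores is at least $(1-\Delta_t)^2/4\ge1/4-\Delta_t/2$.

The average of $\E\Delta_t$ is therefore at least $0.14$. So for some block and some realization of the bits, $\sum_t\Delta_t^2\ge(0.14)^2h$. Hence $\Gain(g)\ge0.14\sqrt h/\sigma$.\qed

\subsection{Proof of Proposition~\ref{prop:lip}}

The Gilbert--Varshamov bound gives $2^k$ words in $\{0,1\}^{6k}$ at pairwise Hamming distance at least $6k/4$. Divide them by $\sqrt{6k}$ to obtain vectors $c(b)$, indexed by $b\in\{0,1\}^k$. These have norm at most $1$ and pairwise distance at least $1/2$. Put $x^b=(c(b),b,0)$ and $\tilde x^b=(0,b,0)$, both in $[0,1]^{7k+1}$.

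At the origin $t_j=6k+j-1$, for $1\le j\le k$, let $\tilde f$ output the Bernoulli law with parameter
\[
\max_{b:\,b_j=1}\big(1-2\|x_{1:6k}-c(b)\|\big)_+ .
\]
At all other origins, let it output $\delta_0$. Each forecast is $2$-Lipschitz in $W_1$. On $x^b$, the forecaster predicts every $b_j$ exactly, and its total CRPS is at most $\sqrt{6k}$.

The total CRPS of $g$ on $x^b$ is thus at most $\sqrt{6k}+7k/200+2$, which is at most $k/16$ for large $k$. By Cauchy--Schwarz,
\[
\sum_jW_1\big(g_{t_j}(x^b),\delta_{b_j}\big)\le k/4 .
\]
For uniformly random $b$, the forecast $g_{t_j}(\tilde x^b)$ is independent of $b_j$, so $\E\,W_1(g_{t_j}(\tilde x^b),\delta_{b_j})=1/2$. Hence some $b$ satisfies
\[
\sum_jW_1\big(g_{t_j}(x^b),g_{t_j}(\tilde x^b)\big)\ge k/4 .
\]
Since $\|x^b-\tilde x^b\|\le1$, Cauchy--Schwarz gives $\Gain(g)\ge\sqrt k/4$.\qed

\end{document}
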